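# The Optimal Order of Stencil Growth in Direct Multi-grid Methods for Shift-Invariant Systems in $d$ Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct multi-grid solvers built from mirror filters have coarse stencils that grow from level to level. It is shown that no other shift-invariant filters of finite length reduce the order of this growth. The system is a scalar constant stencil in $d\ge2$ dimensions whose symbol has an irreducible factor with a $d$-dimensional Newton polytope, as in the Poisson equation. The red–black grids halve every direction once in $d$ levels. Then, in both the multiplicative and the additive scheme, some stencil at level $l$ has $\Omega(2^{(d-1)l})$ entries, and mirror filters attain this order. For the three-dimensional Poisson equation and $l$ divisible by $3$, the optimum is asymptotically between $4^l/48$ and $\frac43 4^l$. On periodic grids with $n$ unknowns and $d\ge3$, filters of radius $\mathcal O(2^l)$ force a coarse matrix with $\Omega(n^{2-2/d})$ nonzeros. The bounds follow from a sharp estimate for sparse multiples of a Laurent polynomial, which is proved by measuring aliased frequencies with a 2-adic distance.

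## I. Introduction

The subject of this study is the exact solution of a linear system
$$Au=f \tag{1}$$
in which $A$ is a linear space invariant (LSI) operator on a $d$-dimensional grid with $n$ unknowns. Navarrete Michelini [1] obtained direct solvers for (1) by splitting each grid into a red and a black half and choosing inter-grid filters that cancel aliasing. His mirror filters give a multiplicative and an additive solver. Each takes $\mathcal O(n\log n)$ multiplications, provided that the coarse stencils stay bounded.

It is observed in [1] that the stencils do not stay bounded in two or more dimensions. Total reduction [2] and cyclic reduction [3] have the same difficulty. More recently, Liu and Henshaw [4] identified a red–black two-grid cycle with total reduction and discussed the obstacles in three dimensions. Mirror filters, however, are only one solution of the conditions for a direct solver. Other filters might produce cancellations in the coarse matrices. Fill-in bounds for Gaussian elimination, such as [5], do not exclude this, because they count structural nonzeros.

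The question is algebraic. At every level, some coarse symbol is a multiple of a given irreducible factor $q$ of the fine symbol. Thus one needs the least number $\tau(q,m)$ of terms in a nonzero multiple of $q$ whose exponents lie in $m\mathbb Z^d$. One such multiple is the product of all aliases of $q$, which has $\mathcal O(m^{d(d-1)})$ terms. It is called a cyclic resultant in the theory of amoebas [6], where it is computed by the same recursion that mirror filters use [7].

The closest lower bounds relate the number of terms of a multiple to its degree, which here is at least of order $m^d$. The inequality of Brownawell and Masser for vanishing sums [8] leads to the order $m^{d/2}$. For $q=1+x_1+\dots+x_d$, the degree bounds of Lebl and Peters [9] lead to the order $m^d$, which is the correct order only for $d=2$. Sparse multiples in one variable are studied in [10].

The main result is
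$$\tau(q,m)=\Theta\big(m^{d(d-1)}\big) \tag{2}$$
for every irreducible $q$ with a $d$-dimensional Newton polytope, when $m$ runs over the powers of $2$. In three dimensions the order is $m^6$, while a bound linear in the degree gives $m^3$.

The contribution has a practical and a conceptual side. In practice, mirror filters are optimal up to a constant among LSI filters of finite length, for the symbols and grids described in the abstract. For $d\ge3$, filters whose radius is polynomial in the coarsening ratio cannot even keep the size of the coarse matrices within $\mathcal O(n\log n)$. Conceptually, the proof uses the fact that the aliases of red–black coarsening are roots of unity of order a power of $2$. These are spread out in the usual distance but clustered in the 2-adic distance, so that a coarse symbol behaves as if it had a zero of order $m^{d-1}$.

Two ideas are borrowed. The use of $p$-adic clusters of zeros to bound the number of terms comes from Lenstra [11]; see Rojas [12] for systems of equations. Passing a polynomial of low degree through a small set is the usual first step of the polynomial method, as in [13].

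Section II fixes the model. Section III reduces the problem to sparse multiples and states the main theorem. Sections IV and V prepare its proof, which is given in Section VI. Section VII applies it to multi-grid solvers, and Section VIII gives examples with explicit constants.

## II. Preliminaries

### A. Symbols and grids

For a lattice $\Lambda\subset\mathbb Z^d$, let $\mathbb C[\Lambda]$ be the ring of Laurent polynomials with exponents in $\Lambda$. The operator $(Au)(i)=\sum_j a_ju(i+j)$ has the *symbol* $a=\sum_ja_jx^j$. The terms of $a$ are the entries of the stencil. The *radius* of $a$ is the largest $\|j\|_\infty$ with $a_j\neq0$, always measured on the fine grid. Divisibility and irreducibility refer to $\mathbb C[\mathbb Z^d]$.

The differences of the exponents of a nonzero polynomial $h$ span a real space $W(h)$. Its dimension, which is that of the Newton polytope, is called the *rank* of $h$. Newton polytopes add under multiplication, so $W(hh')=W(h)+W(h')$. For a symbol $a$ with at least two terms, $s(a)$ denotes the largest rank of an irreducible factor.

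A *red–black hierarchy* is a chain $\mathbb Z^d=\Lambda_0\supset\Lambda_1\supset\cdots$, with index $2$ at each step, such that $\Lambda_{dk}=2^k\mathbb Z^d$ for all $k$. The grids at level $l$ are the $2^l$ cosets of $\Lambda_l$. The *mirror* $h^\star$ of $h\in\mathbb C[\Lambda_l]$ is obtained by changing the sign of the terms outside $\Lambda_{l+1}$. It equals $h(\zeta x)$ for a suitable vector $\zeta$ of roots of unity. Write $[h]=(h+h^\star)/2$ and $\langle h\rangle=\operatorname{diag}(h,h^\star)$.

### B. Direct two-grid steps

Consider a grid at level $l$ with nonzero symbol $b\in\mathbb C[\Lambda_l]$. Let $\bar p,\tilde p\in\mathbb C[\Lambda_l]$ be the red and black interpolation filters, and $\bar r,\tilde r\in\mathbb C[\Lambda_l]$ the restriction filters. The Galerkin coarse symbols are
$$\bar b=[\bar r\,b\,\bar p],\qquad \tilde b=[\tilde r\,b\,\tilde p].$$
They lie in $\mathbb C[\Lambda_{l+1}]$ and are required to be nonzero. On the pair of aliased modes $x^j$ and $(\zeta x)^j$, the coarse grid correction matrices of [1] are
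$$\bar K=I-\bar b^{-1}\langle\bar p\rangle\bar N\langle\bar r\rangle\langle b\rangle,\qquad 
\tilde K=I-\tilde b^{-1}\langle\tilde p\rangle\tilde N\langle\tilde r\rangle\langle b\rangle, \tag{3}$$
where $\bar N=\frac12\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$ and $\tilde N=I-\bar N$ are the harmonic aliasing patterns.

**Definition 1 (Direct configuration).** A step is *direct* if $\tilde K\bar K=0$ (multiplicative) or $\bar K+\tilde K=I$ (additive), as an identity of rational functions. A *direct configuration* of depth $l$ starts from $a$ and applies a direct step on every grid of the levels $0,\dots,l-1$. The filters and the type of step may differ from grid to grid.

The additive mirror step of [1] has $\bar r=\tilde r=1$ and $\bar p=\tilde p=b^\star$. It is direct for every $b\ne0$, and it gives $\bar b=\tilde b=bb^\star$.

### C. The 2-adic valuation

Extend the 2-adic valuation of $\mathbb Q$ to a transcendence basis of $\mathbb C$ by the Gauss rule, and then to all of $\mathbb C$. Let $\mathbb K$ be the completion and $v$ its valuation, with $v(2)=1$. The field $\mathbb K$ is algebraically closed and has value group $\mathbb Q$. Its residue field $\mathbb F$ is algebraically closed and has infinite transcendence degree over $\mathbb F_2$. Elements with $v\ge0$ are called *integral*. For a vector, $v$ denotes the least valuation of an entry.

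The following standard facts are used; see [14, Sec. 5.1] for the first.

1. Let $F=\sum c_\nu z^\nu$ converge on the polydisc $\mathcal P=\{z:v(z_\iota)\ge\varrho_\iota\text{ for all }\iota\}$, where $\varrho\in\mathbb Q^d$. Then
$$v_{\mathcal P}(F):=\inf_{z\in\mathcal P}v(F(z))=\min_\nu\big(v(c_\nu)+\nu\cdot\varrho\big), \tag{4}$$
and $v_{\mathcal P}(FF')=v_{\mathcal P}(F)+v_{\mathcal P}(F')$.
2. The maps $z\mapsto e^z-1$ and $z\mapsto\log(1+z)$ are mutually inverse isometries of $\{v(z)>1\}$.
3. For a multi-index $\nu$, one has $v(\nu!)=|\nu|-S(\nu)$. Here $S(\nu)$ is the total number of ones in the binary expansions of its entries.

## III. Coarse Symbols as Sparse Multiples

A coarse grid correction does not change a mode that the system annihilates, unless the coarse system is singular at that mode. This gives the following restriction on all filters.

**Proposition 1.** *In a direct step, every irreducible factor of $b$ divides $\bar b$ or $\tilde b$. If the step is additive and $\bar r=\tilde r=1$, then $b$ divides both.*

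*Proof.* Suppose that an irreducible factor $q$ of $b$ does not divide $\bar b\tilde b$. Choose $x\in(\mathbb C^*)^d$ with $q(x)=0$ and $\bar b(x)\tilde b(x)\ne0$. At this point the first column of $\langle b\rangle$ vanishes. By (3), both $\bar K$ and $\tilde K$ fix $(1,0)^T$, which contradicts each of the identities in Definition 1.

For the second statement, conjugating $\bar K+\tilde K=I$ by $\langle b\rangle$ gives
$$\bar b^{-1}\langle b\bar p\rangle\bar N+\tilde b^{-1}\langle b\tilde p\rangle\tilde N=I.$$
Applying this to $(1,1)^T$ and $(1,-1)^T$ gives $\bar b=b\bar p$ and $\tilde b=b\tilde p$. ∎

Let $\tau(a,m)$ be the least number of terms of a nonzero multiple of $a$ in $\mathbb C[m\mathbb Z^d]$. No restriction is placed on the radius of the multiple.

**Theorem 1.** *Let $a\in\mathbb C[\mathbb Z^d]$ have at least two terms, and let $s=s(a)$. There are constants $c,C>0$, depending only on $a$, such that for every power of two $m$,*
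$$c\,m^{s(s-1)}\le\tau(a,m)\le C\,m^{d(s-1)}. \tag{5}$$
*If $s=d$, or if $a$ is irreducible, then $\tau(a,m)=\Theta(m^{s(s-1)})$.*

*Proof of the upper bounds.* Let $q$ be an irreducible factor of rank $k\le s$. After a unimodular change of exponents and multiplication by a monomial, $q$ involves only $k$ variables. Form the product of $q(\zeta x)$ over all $k$-tuples $\zeta$ of $m$-th roots of unity. It has exponents in $m\mathbb Z^k$ and radius $\mathcal O(m^k)$, so it has $\mathcal O(m^{k(k-1)})$ terms. This settles the irreducible case.

In general, multiply these products over all factors of $a$, counted with multiplicity. The result is a multiple of $a$ in $\mathbb C[m\mathbb Z^d]$ with radius $\mathcal O(m^s)$. It has $\mathcal O(m^{d(s-1)})$ terms. ∎

The lower bound is obtained by comparing a multiple on two nested polydiscs. Its many aliased factors force a large change of valuation. The next section shows that a sum with few terms allows only a small change.

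## IV. Exponential Sums with Few Terms

Split $d$ variables into blocks $Z_1,\dots,Z_M$ of sizes $d_1,\dots,d_M$. Let $Z_i'$ denote the block $Z_i$ without its first entry.

**Definition 2 (Generic directions).** Integral vectors $\eta_i\in\mathbb K^{d_i}$, $i=1,\dots,M$, are *generic* if each has first entry $1$ and the residues of all the remaining entries are algebraically independent over $\mathbb F_2$. The same term is used for the residue vectors.

Fix generic $\eta_i$ and put $w_i=\eta_i\cdot Z_i$. For rational $\sigma_i\in[\frac43,\frac53]$, the set
$$\mathcal D(\sigma)=\{Z:\ v(Z_i)\ge\tfrac43,\ v(w_i)\ge\sigma_i\ \text{ for all } i\} \tag{6}$$
is a polydisc in the coordinates $(w_i,Z_i')$. Fix a rational $\delta\in(0,\frac16]$. Let $\sigma^0$ have all entries equal to $\frac43+\delta$, and let $\sigma^i$ be obtained from it by adding $\delta$ to entry $i$. Write $\mathcal D_i=\mathcal D(\sigma^i)$ for $0\le i\le M$.

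**Lemma 1.** *Let $F(Z)=\sum_{j\in J}c_je^{j\cdot Z}$, where $J\subset\mathbb Z^d$ has $T\geq1$ elements and $c_j\in\mathbb K^*$. Then, for some $i\in\{1,\dots,M\}$,*
$$v_{\mathcal D_i}(F)-v_{\mathcal D_0}(F)\le\delta\,(d!\,T)^{1/d}+d\log_2T. \tag{7}$$

*Proof.* Use the coordinates $(w_i,Z_i')$. In them $e^{j\cdot Z}$ has an integral frequency vector $\lambda(j)$. Its entry at $w_i$ is $j_{i1}$, and its entries at $Z_i'$ are $j_i'-j_{i1}\eta_i'$. The derivatives of $F$ at the origin are
$$F_\nu=\sum_jc_j\lambda(j)^\nu .$$
They do not all vanish, since the frequencies are distinct.

Let $\omega$ have entry $\frac13+\delta$ at each $w_i$ and entry $\frac13$ elsewhere. Put $\varphi(\nu)=v(F_\nu)+\nu\cdot\omega$, which tends to infinity with $|\nu|$. Let $\nu^*$ be the lexicographically largest minimizer of $\varphi$. By (4) and the formula for $v(\nu!)$,
$$v_{\mathcal D_0}(F)\ge\varphi(\nu^*),\qquad 
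v_{\mathcal D_i}(F)\le\varphi(\nu^*)+S(\nu^*)+\delta\,\nu^*_{w_i}. \tag{8}$$
It remains to bound $S(\nu^*)$ and one of the entries $\nu^*_{w_i}$.

Let $P=\sum_\alpha P_\alpha\lambda^\alpha$ be any nonzero polynomial that vanishes at every $\lambda(j)$. Then
$$\sum_\alpha P_\alpha F_{\nu+\alpha}=0\quad\text{for all }\nu\ge0. \tag{9}$$
Put $\psi(\alpha)=v(P_\alpha)-\alpha\cdot\omega$, and let $\alpha^*$ be its lexicographically smallest minimizer. The claim is that
$$\text{some entry of }\nu^*\text{ is smaller than the same entry of }\alpha^*. \tag{10}$$
Otherwise, take $\nu=\nu^*-\alpha^*$ in (9). The term with index $\alpha$ has valuation $\psi(\alpha)+\varphi(\nu+\alpha)-\nu\cdot\omega$. If $\alpha\neq\alpha^*$, then either $\psi(\alpha)>\psi(\alpha^*)$, or $\alpha$ is lexicographically larger than $\alpha^*$. In the latter case $\varphi(\nu+\alpha)>\varphi(\nu^*)$. So exactly one term of (9) has the least valuation, which is impossible. This proves (10).

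First, apply (10) to $P=\prod_{j\in J}(\lambda_\iota-\lambda_\iota(j))$ for each coordinate $\iota$. This polynomial is monic with integral coefficients, so $\lambda^{\alpha^*}=\lambda_\iota^T$. Hence every entry of $\nu^*$ is less than $T$, and
$$S(\nu^*)\le d\log_2T. \tag{11}$$

Second, let $k$ be the least integer with $\binom{k+d}{d}>T$. Then $T\ge\binom{k-1+d}{d}\ge k^d/d!$. By counting coefficients, some nonzero rational polynomial $Q$ of degree at most $k$ vanishes on $J$. Define $P$ by $P(\lambda(j))=Q(j)$, identically in $j$.

Consider a nonzero part $Q_\ell$ of $Q$ that is homogeneous of degree $\ell_i$ in each block $i$. It determines the part of $P$ with the same degrees. In that part, the monomial $\prod_i\lambda_{w_i}^{\ell_i}$ has coefficient $Q_\ell(\eta_1,\dots,\eta_M)$.

Scale $Q_\ell$ so that the least valuation of its coefficients is $0$. Its reduction is a nonzero polynomial over $\mathbb F_2$. By homogeneity, it remains nonzero when the first variable of each block is set to $1$. Genericity therefore gives $v(Q_\ell(\eta))=0$, while all coefficients of the corresponding part of $P$ are integral. Since $\omega$ is largest at the coordinates $w_i$, the monomial $\prod_i\lambda_{w_i}^{\ell_i}$ is the unique minimizer of $\psi$ in that part.

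It follows that $\alpha^*$ is supported on the coordinates $w_i$. By (10), $\nu^*_{w_i}<k\le(d!\,T)^{1/d}$ for some $i$. Together with (8) and (11), this gives (7). ∎

## V. Coordinates Adapted to the Aliases

To apply Lemma 1, the symbol must vanish in generic directions modulo $2$. Its reduction may be reducible even when the symbol is not, and this is the reason for using several blocks.

**Definition 3 (Flag form).** A power series in the blocks $y_1,\dots,y_M$ has the *flag form* $(\gamma_i,e_i)_{i=1}^M$ if its lowest homogeneous part with respect to $y_1$ is $(\gamma_1\cdot y_1)^{e_1}$ times a series in $y_2,\dots,y_M$ with the flag form $(\gamma_i,e_i)_{i=2}^M$. For $M=0$ the series must be a nonzero constant.

A basis of a lattice $L\subset\mathbb Z^d$ defines monomials $t=(t_1,\dots,t_M)$, arranged in blocks. Polynomials with exponents in $L$ are then Laurent polynomials in $t$. Products such as $\theta(1+y)$ are taken entry by entry.

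**Lemma 2.** *Let $h\in\mathbb F[\mathbb Z^d]$ have rank $d$. There are a lattice $L=L_1\oplus\dots\oplus L_M\subset\mathbb Z^d$ whose index $\kappa$ is a power of $2$, bases of the $L_i$, and a point $\theta\in(\mathbb F^*)^d$ with the following property. The expansion of $h^\kappa\in\mathbb F[L]$ at $t=\theta(1+y)$ has a flag form $(\gamma_i,e_i)$ with generic $\gamma_i$ and all $e_i\ge1$.*

The proof is given in Appendix A. The next lemma, proved in Appendix B, relates polydiscs in the fine variables to those in (6).

**Lemma 3.** *Let $m\ge2$ be a power of $2$. Let $\gamma$ be an integral vector, let $\eta$ be the vector of $m$-th powers of its entries, and let $\frac43\le\sigma\le\frac53$. Then the entrywise map $Z=\log\big((1+y)^m\big)$ sends*
$$\{y:\ v(y)\ge\tfrac4{3m},\ v(\gamma\cdot y)\ge\tfrac\sigma m\}\quad\text{onto}\quad\{Z:\ v(Z)\ge\tfrac43,\ v(\eta\cdot Z)\ge\sigma\}.$$
*The first set is invariant under $1+y\mapsto\zeta(1+y)$ for every vector $\zeta$ of $m$-th roots of unity.*

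The last statement expresses the clustering of the aliases: one polydisc is preserved by all of them.

## VI. The Lower Bound

*Proof of the lower bound in Theorem 1.* Let $q$ be an irreducible factor of $a$ of rank $s$. As in Section III, it may be assumed to involve only $s$ variables. Expand a multiple of $a$ in the remaining variables. Each nonzero coefficient is a multiple of $q$, with exponents in $m\mathbb Z^s$. It is therefore enough to treat an irreducible $q$ of rank $s=d$. The case $d=1$ is trivial, so let $d\ge2$. Small values of $m$ are absorbed in the constant $c$.

*Step 1: Choices that depend only on $q$.* The lower convex hull of the points $(j,v(q_j))$ has a face of dimension $d$, with rational slopes. Rescale the variables and $q$ by complex constants so that this face lies at height zero. This changes no support. Now $q$ is integral, and its reduction $h$ has rank $d$.

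Apply Lemma 2 to $h$. Lift $\theta$ and the $\gamma_i$ to integral vectors, keeping the first entry of each $\gamma_i$ equal to $1$. Put $e=\sum_ie_i$ and $\delta=1/(6e)$, and fix a power of two $R\ge4e$.

Let $G_0$ be the group of $\zeta\in(\mathbb C^*)^d$ with $\zeta^j=1$ for all $j\in L$. Its order is $\kappa$, and its elements reduce to $1$. Thus
$$B(t)=\prod_{\zeta\in G_0}q(\zeta x)$$
is an integral Laurent polynomial in $t$, and its reduction is $h^\kappa$.

Finally, let $g$ be the index in $\mathbb Z^d$ of the lattice generated by the differences of the exponents of $q$. It is finite because $q$ has rank $d$. There are exactly $g$ vectors $\zeta$ for which $q(\zeta x)$ is a constant multiple of $q(x)$.

*Step 2: The aliased factors.* Let $m$ be large, and let $b\in\mathbb C[m\mathbb Z^d]$ be a nonzero multiple of $q$ with $T$ terms. Put
$$m_i=\frac{m}{\kappa R^{M-i}},\qquad 1\le i\le M.$$
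Then $m\mathbb Z^d\subset m_ML\subset\bigoplus_im_iL_i$. Let $G$ be the group of $\zeta$ with $\zeta^j=1$ for all $j\in\bigoplus_im_iL_i$.

The polynomial $b$ is invariant under $G$, so each $q(\zeta x)$ with $\zeta\in G$ divides it. Each irreducible polynomial occurs at most $g$ times in this list, up to a unit. Hence the product of the list divides $b^g$.

In the variables $t$, the quotient $G/G_0$ acts as the group $G'$ of all vectors whose $i$-th block consists of $m_i$-th roots of unity. Therefore
$$b^g=U(t)\prod_{\zeta\in G'}B(\zeta t),\qquad |G'|=\prod_im_i^{d_i}. \tag{12}$$
Here $U$ is a Laurent polynomial in $t$ because it is invariant under $G_0$.

*Step 3: One factor on the polydiscs.* Put $t=\theta(1+y)$ and $u_i=\gamma_i\cdot y_i$. For $\sigma\in\{\sigma^0,\dots,\sigma^M\}$ define
$$\mathcal H(\sigma)=\{y:\ v(y_i)\ge\tfrac4{3m_i},\ v(u_i)\ge\tfrac{\sigma_i}{m_i}\ \text{ for all }i\}.$$
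This is a polydisc in the coordinates $(u_i,y_i')$. The claim is that, for large $m$,
$$v_{\mathcal H(\sigma)}(B)=\sum_i\frac{e_i\sigma_i}{m_i}. \tag{13}$$

Expand $B$ in these coordinates. The coefficients are integral and do not depend on $m$. Call the quantity $\nu\cdot\varrho$ in (4) the *weight* of a monomial. The monomial $u_1^{e_1}\cdots u_M^{e_M}$ has a coefficient of valuation zero, and its weight is the right side of (13).

Consider any other monomial whose coefficient has valuation zero. By the flag form, there is an $i$ such that it agrees with $u_1^{e_1}\cdots u_M^{e_M}$ in the blocks before $i$ and has degree at least $e_i+1$ in block $i$. Its weight exceeds the right side of (13) by at least
$$\frac{\frac43(e_i+1)-e_i(\frac43+2\delta)}{m_i}-\sum_{i'>i}\frac{5e_{i'}}{3m_{i'}}\ \ge\ \frac1{m_i}\Big(\frac43-\frac13-\frac5{12}\Big)>0.$$

Monomials of degree greater than $2eR^{M-1}$ also have larger weight. Only finitely many monomials remain, and their coefficients have fixed positive valuations. The right side of (13) tends to zero as $m$ grows, so these monomials do not affect the minimum for large $m$. This proves (13).

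*Step 4: Comparison.* For a nonzero Laurent polynomial $\Phi$ in $t$, put
$$\Delta_i(\Phi)=v_{\mathcal H(\sigma^i)}(\Phi)-v_{\mathcal H(\sigma^0)}(\Phi).$$
This quantity is additive on products. It is nonnegative because $\mathcal H(\sigma^i)\subset\mathcal H(\sigma^0)$. By Lemma 3, the group $G'$ preserves both polydiscs. So (13) gives $\Delta_i(B(\zeta t))=\delta e_i/m_i$ for every $\zeta\in G'$. Then (12) gives, for every $i$,
$$\Delta_i(b)\ge\delta\mu,\qquad\text{where}\quad \mu=\min_{i}\frac{e_i|G'|}{g\,m_i}. \tag{14}$$
Each $m_i$ is a fixed multiple of $m$, so $\mu$ is a fixed positive multiple of $m^{d-1}$.

On the other hand, $b$ is a Laurent polynomial with $T$ terms in the entries of $t_1^{m_1},\dots,t_M^{m_M}$. In the variables $Z_i=\log((1+y_i)^{m_i})$ it becomes an exponential sum $F$ as in Lemma 1. Let $\eta_i$ be the entrywise $m_i$-th power of $\gamma_i$. These vectors are again generic. By Lemma 3, $\mathcal H(\sigma^i)$ is mapped onto $\mathcal D_i$ for $0\le i\le M$. Hence $\Delta_i(b)=v_{\mathcal D_i}(F)-v_{\mathcal D_0}(F)$.

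Comparing (7) with (14) gives
$$(d!\,T)^{1/d}+\frac d\delta\log_2T\ge\mu .$$
Consequently,
$$\tau(q,m)\ge(1-o(1))\,\frac{\mu^d}{d!}, \tag{15}$$
and $\mu^d$ is a fixed positive multiple of $m^{d(d-1)}$. ∎

## VII. Direct Multi-grid Methods

The optimal order of the coarse stencils now follows.

**Theorem 2.** *Let $d\ge2$ and $s(a)=d$, and fix a red–black hierarchy. There are $c,C>0$, depending only on $a$, such that the following statements hold for every $l$.*

1. *In every direct configuration of depth $l$, some symbol at level $l$ has at least $c\,2^{(d-1)l}$ terms.*
2. *If all steps are additive with $\bar r=\tilde r=1$, this bound holds for all $2^l$ symbols at level $l$.*
3. *With additive mirror steps, every symbol at level $l$ has at most $C\,2^{(d-1)l}$ terms.*

*Proof.* Let $q$ be an irreducible factor of $a$ of rank $d$. By Proposition 1 and induction, $q$ divides some symbol at level $l$. In the second case it divides all of them. These symbols lie in $\mathbb C[m\mathbb Z^d]$ with $m=2^{\lfloor l/d\rfloor}$, so Theorem 1 gives the first two statements.

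A mirror step at most doubles the radius. At level $l$ the radius is thus $\mathcal O(2^l)$, which allows $\mathcal O((2^l/m)^d)=\mathcal O(2^{(d-1)l})$ terms. ∎

On a finite periodic grid, some condition on the filters is needed. For example, the dense filter $A^{-1}$ makes the coarse matrices trivial. A polynomial bound on the radius is enough.

**Corollary 1.** *Let $d\ge3$ and $s(a)=d$. Let $A$ be the operator with symbol $a$ on $(\mathbb Z/N\mathbb Z)^d$, where $N$ is a power of $2$ and $n=N^d$, and assume that $A$ is invertible. Consider a solver that applies exact multiplicative or additive steps, with invertible coarse matrices, along a red–black hierarchy until $\mathcal O(1)$ unknowns remain on each grid. Assume that its filters at level $i$ are LSI, with radius at most $C_02^{\beta i}$ for fixed $C_0$ and $\beta\ge1$.*

*Then some coarse matrix has $\Omega\big(n^{1+(d-2)/(\beta d)}\big)$ nonzeros. If all steps are additive with $\bar r=\tilde r=1$, the coarse matrices have $\Omega\big(n^{1+(d-1)/(\beta d)}\big)$ nonzeros in total.*

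*For $\beta=1$ these orders are $n^{2-2/d}$ and $n^{2-1/d}$, and additive mirror steps attain both.*

*Proof.* Let $\rho_l$ be the radius of $a$ plus $2C_0\sum_{i<l}2^{\beta i}$. Choose the largest $l$ with $4\rho_l<N$, so that $2^l=\Theta(N^{1/\beta})$.

Consider a step taken from a level below $l$. Its symbols, and the entries of $\bar b\bar K$ and $\tilde b\tilde K$, have radius at most $\rho_l$. After multiplication by $\bar b\tilde b$, its exactness condition is an equation between Laurent polynomials of radius at most $2\rho_l$. The equation holds at all vectors of $N$-th roots of unity. Since $4\rho_l<N$, it holds identically.

Thus the first $l$ levels form a direct configuration. Distinct exponents of a symbol at level $l$ remain distinct modulo $N$, and each coarse matrix has $n/2^l$ rows. Theorem 2 gives $\Omega(n2^{(d-2)l})$ nonzeros in one matrix. In the additive case with $\bar r=\tilde r=1$, it gives $\Omega(n2^{(d-1)l})$ nonzeros in total. These are the stated orders.

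Mirror filters have radius $\mathcal O(2^i)$ at level $i$. Their coarse matrices are invertible, since the eigenvalues are products of eigenvalues of $A$. A row at level $i$ has $\mathcal O(\min\{2^{(d-1)i},n/2^i\})$ nonzeros, and the two expressions agree at $2^i=N$. So the largest matrix has $\mathcal O(nN^{d-2})$ nonzeros, and all the levels together have $\mathcal O(nN^{d-1})$. ∎

## VIII. Examples

Consider a nearest-neighbour stencil
$$a=a_0+\sum_{i=1}^d(a_ix_i+a_{-i}x_i^{-1}),\qquad a_ia_{-i}\ne0,$$
with $d\ge3$, or with $d=2$ and $a_0\neq0$. It is irreducible over any field. Indeed, $x_da$ is a quadratic in $x_d$ whose outer coefficients are units. If it factored, both roots would be monomials in the other variables, and the middle coefficient would have at most two terms. But it has at least three. Hence $s(a)=d$, and Theorem 2 applies. This covers the Poisson equation, the Helmholtz example of [1], and anisotropic and convection–diffusion stencils of this shape.

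For the three-dimensional Poisson equation the constants are explicit. The reduction modulo $2$ is $h=\sum_i(x_i+x_i^{-1})$, which is irreducible by the same argument. The differences of its exponents generate the lattice of points with even coordinate sum. The construction in Appendix A gives $M=1$ and $\kappa=e_1=2$. Also $g=1$ and $m_1=m/2$, so $\mu=m^2/2$. The product of all aliases has its exponents in $m\mathbb Z^3\cap\{\|j\|_1\le m^3\}$. Therefore
$$\Big(\frac1{48}-o(1)\Big)m^6\le\tau(a,m)\le\Big(\frac43+o(1)\Big)m^6. \tag{16}$$
At a level $l$ divisible by $3$ one has $m^6=4^l$, and additive mirror steps produce exactly this product. Thus no choice of filters reduces the largest stencil by more than a factor $64+o(1)$.

The constant in (15) cannot be improved in general. For $q=1+x_1+\dots+x_d$ one has $M=\kappa=e_1=g=1$, so $\mu=m^{d-1}$. The product of all aliases is a polynomial of degree $m^{d-1}$ in $x_1^m,\dots,x_d^m$. It has at most $\binom{m^{d-1}+d}{d}$ terms. Hence, for $d\ge2$ and along the powers of $2$,
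$$\tau(q,m)=(1+o(1))\,\frac{m^{d(d-1)}}{d!}.$$

## IX. Conclusions

For scalar LSI systems with an irreducible factor of full rank, the optimal size of the largest exact coarse stencil at level $l$ of a red–black hierarchy is $\Theta(2^{(d-1)l})$. Mirror filters already have this order. In three or more dimensions, under the radius condition of Corollary 1, a direct solver of the type in [1] that assembles its coarse matrices cannot run in $\mathcal O(n\log n)$ operations.

The bounds count the nonzeros of exact coarse operators. They do not apply to truncated stencils, and they do not bound the cost of methods that keep the operators in factored form or apply them by Fourier transforms. The proof does not cover semi-coarsening or variable coefficients. For reducible symbols with $1<s(a)<d$, a gap remains in (5).

## Appendix A: Proof of Lemma 2

The first step is to show that generic normal directions exist. The use of logarithmic derivatives follows the classical argument with the Cartier operator.

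**Lemma 4.** *Let $H$ be an irreducible Laurent polynomial over $\mathbb F$ in $k\ge1$ variables. Assume that $0$ is one of its exponents and that its exponents span $\mathbb F_2^k$ modulo $2$. Put $\Gamma=(t_1\partial_1H,\dots,t_k\partial_kH)$, and let $\mathbb F_0\subset\mathbb F$ be a finitely generated field. Then every nonempty Zariski open subset of $\{H=0\}$ contains a point where $\Gamma_1\ne0$ and $\Gamma_2/\Gamma_1,\dots,\Gamma_k/\Gamma_1$ are algebraically independent over $\mathbb F_0$.*

*Proof.* For nonzero $\epsilon\in\mathbb F_2^k$, the polynomial $\epsilon\cdot\Gamma$ is the sum of the terms of $H$ whose exponent $j$ has $\epsilon\cdot j$ odd. It is nonzero and has no constant term. Its Newton polytope lies in that of $H$, so it could be divisible by $H$ only with a constant quotient. Thus $H$ does not divide it. It follows that the entries of $\Gamma$ are linearly independent over $\mathbb F_2$ on a dense open subset $V$ of $\{H=0\}$.

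The map $\Gamma/\Gamma_1$ has finite fibres on $V$. To see this, suppose that it has the constant value $\gamma$ on an irreducible curve in $V$. Differentiate in the function field of the curve with respect to a separating element $z$. Every function has the form $X^2+zY^2$, with derivative $Y^2$, so all second derivatives vanish. The logarithmic derivatives $\phi_i=\dot t_i/t_i$ therefore satisfy $\dot\phi_i=\phi_i^2$.

Differentiating $H=0$ gives $\sum_i\gamma_i\phi_i=0$. Differentiating again and taking the square root gives $\sum_i\gamma_i^{1/2}\phi_i=0$. By repetition,
$$\sum_i\gamma_i^{1/2^\ell}\phi_i=0,\qquad 0\le\ell<k.$$
The matrix of this system is a Moore matrix of elements that are independent over $\mathbb F_2$, so it is invertible [15, Sec. 1.3]. Hence every $\phi_i$ vanishes. This is impossible, because the $t_i$ generate the function field and $\dot z=1$.

Since $V$ has dimension $k-1$, the image of each nonempty open subset of $V$ contains a nonempty open subset of $\mathbb F^{k-1}$. Such a set contains a point whose coordinates are algebraically independent over $\mathbb F_0$. ∎

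*Proof of Lemma 2.* Use induction on $d$, with the stronger requirement of algebraic independence over a given finitely generated field $\mathbb F_0$. The case $d=0$ is trivial.

Choose an irreducible factor $h_1$ of $h$ with the largest rank $d_1$. After a unimodular change of exponents, write $x=(x',x'')$ so that $h_1$ involves only the $d_1$ variables $x'$. Multiply $h_1$ by a monomial so that it has a nonzero constant term. Write $h=h_1^\ell h_2$, where $h_1$ does not divide $h_2$.

Let $L_1$ consist of those $j\in\mathbb Z^{d_1}$ for which some odd multiple of $j$ lies in the lattice generated by the exponents of $h_1$. Its index $\kappa_1$ in $\mathbb Z^{d_1}$ is a power of $2$, and the exponents of $h_1$ span $L_1/2L_1$. Let $t_1$ be the block of monomials defined by a basis of $L_1$, and write $h_1=H(t_1)$. Then $H$ satisfies the assumptions of Lemma 4. The map $x'\mapsto t_1$ is finite and bijective on $(\mathbb F^*)^{d_1}$, so it is a Zariski homeomorphism.

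Expand an irreducible factor $h_3$ of $h_2$ in the variables $x''$. None of its nonzero coefficients is divisible by $h_1$. If $W(h_3)\subset W(h_1)$, this holds because the only coefficient is $h_3$ itself, up to a monomial. Otherwise, the maximality of $d_1$ shows that $W(h_3)\cap W(h_1)$ has dimension less than $d_1$. Each coefficient then has rank less than $d_1$ and cannot be a multiple of $h_1$.

By Lemma 4, there is a zero $\xi$ of $h_1$ with two properties. None of these coefficients vanishes at $\xi$. Also, at $\theta_1=t_1(\xi)$ the vector $\gamma_1=\Gamma/\Gamma_1$ is defined, and its entries after the first are algebraically independent over $\mathbb F_0$.

The Newton polytope of $h_2(\xi,x'')$ is then the projection of the Newton polytope of $h$. So it has rank $d-d_1$. Apply the induction hypothesis to $h_2(\xi,x'')^{\kappa_1}$, with the entries of $\gamma_1$ adjoined to $\mathbb F_0$. It provides a lattice $L''$ of index $\kappa''$, together with the remaining blocks.

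Put $L=L_1\oplus L''$ and $\kappa=\kappa_1\kappa''$. In characteristic $2$, the polynomial $h_2^\kappa$ has its exponents in $\kappa\mathbb Z^d\subset L$. Moreover $h^\kappa=H(t_1)^{\ell\kappa}h_2^\kappa$. At $t_1=\theta_1(1+y_1)$, its lowest part in $y_1$ is a nonzero constant times
$$(\gamma_1\cdot y_1)^{\ell\kappa}\,\big(h_2(\xi,x'')^{\kappa_1}\big)^{\kappa''}.$$
This is the required flag form, with $e_1=\ell\kappa$. ∎

## Appendix B: Proof of Lemma 3

For $0<i<m$, the binomial coefficient $\binom mi$ has valuation $1$ if $i=m/2$, and valuation at least $2$ otherwise.

Let $y$ be a scalar with $v(y)\ge\frac4{3m}$, and put $Y=(1+y)^m-1$. Then $v(Y-y^m)\ge\min\{1+\frac23,2\}=\frac53$, and so $v(Y)\ge\frac43$. For $k\ge2$ one has $v(Y^k/k)\ge\frac43k-v(k)\ge\frac53$. Hence $Z=\log(1+Y)$ satisfies
$$v(Z-y^m)\ge\tfrac53. \tag{17}$$

Conversely, let $v(Z)\ge\frac43$. In the monic polynomial $(1+y)^m-e^Z$, the coefficient of $y^i$ has valuation at least $\frac4{3m}(m-i)$. So all its roots have $v(y)\ge\frac4{3m}$. The scalar map therefore sends $\{v(y)\ge\frac4{3m}\}$ onto $\{v(Z)\ge\frac43\}$.

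Now let $y$ be a vector with $v(y)\ge\frac4{3m}$. The mixed multinomial coefficients of $(\gamma\cdot y)^m$ are even, so
$$v\Big((\gamma\cdot y)^m-\sum_\iota\eta_\iota y_\iota^m\Big)\ge\tfrac73 .$$
With (17), this gives $v\big(\eta\cdot Z-(\gamma\cdot y)^m\big)\ge\frac53$. Since $\sigma\le\frac53$, the conditions $v(\eta\cdot Z)\ge\sigma$ and $v(\gamma\cdot y)\ge\sigma/m$ are equivalent. This proves the first statement.

Finally, in $(1+y)^m-1$ the coefficient of $y^i$ has valuation at least $\frac2m(m-i)$. So every $m$-th root of unity satisfies $v(\zeta-1)\ge2/m$. Replacing $1+y$ by $\zeta(1+y)$ adds $(\zeta-1)(1+y)$ to $y$. This vector has valuation at least $2/m\ge\sigma/m$, so the set is preserved. ∎

## References

[1] P. Navarrete Michelini, "Direct multi-grid methods for linear systems with harmonic aliasing patterns," arXiv:0908.3346, 2009.

[2] J. Schröder and U. Trottenberg, "Reduktionsverfahren für Differenzengleichungen bei Randwertaufgaben I," *Numer. Math.*, vol. 22, 1973.

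[3] B. L. Buzbee, G. H. Golub and C. W. Nielson, "On direct methods for solving Poisson's equations," *SIAM J. Numer. Anal.*, vol. 7, 1970.

[4] K. Liu and W. D. Henshaw, "Multigrid with nonstandard coarsening," arXiv:2008.03885, 2020.

[5] A. J. Hoffman, M. S. Martin and D. J. Rose, "Complexity bounds for regular finite difference and finite element grids," *SIAM J. Numer. Anal.*, vol. 10, 1973.

[6] K. Purbhoo, "A Nullstellensatz for amoebas," *Duke Math. J.*, vol. 141, 2008.

[7] J. Forsgård, L. F. Matusevich, N. Mehlhop and T. de Wolff, "Lopsided approximation of amoebas," arXiv:1608.08663, 2016.

[8] W. D. Brownawell and D. W. Masser, "Vanishing sums in function fields," *Math. Proc. Cambridge Philos. Soc.*, vol. 100, 1986.

[9] J. Lebl and H. Peters, "Polynomials constant on a hyperplane and CR maps of hyperquadrics," arXiv:0910.2673, 2009.

[10] M. Giesbrecht, D. S. Roche and H. Tilak, "Computing sparse multiples of polynomials," arXiv:1009.3214, 2010.

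[11] H. W. Lenstra, Jr., "On the factorization of lacunary polynomials," in *Number Theory in Progress*, vol. 1. de Gruyter, 1999.

[12] J. M. Rojas, "Arithmetic multivariate Descartes' rule," arXiv:math/0110327, 2001.

[13] Z. Dvir, "On the size of Kakeya sets in finite fields," *J. Amer. Math. Soc.*, vol. 22, 2009.

[14] S. Bosch, U. Güntzer and R. Remmert, *Non-Archimedean Analysis*. Springer, 1984.

[15] D. Goss, *Basic Structures of Function Field Arithmetic*. Springer, 1996.
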